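# How Short Can a Validation Block Be? Portfolio Transfer Learning without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio transfer learning combines portfolios from related markets, with weights validated on consecutive blocks of $h$ target returns. How to choose $h$ is an open question. We answer it in the minimax sense when the return distribution may change arbitrarily from block to block, subject to moment bounds and nonnegative risk premia. With one observation per block, no strategy can learn even a portfolio that is optimal at every date. Two observations suffice, at the rate of a stationary market. In general, if volatility varies by at most a factor $\kappa$, the best possible constant in an oracle inequality for the Sharpe ratio exceeds one by an amount of exact order $\sqrt h\,\{(\kappa-1)/(\kappa+1)\}^{h/2}$. Blocks of logarithmic length are therefore necessary and sufficient to match the best transfer weights at the square-root rate, up to logarithms. Averaging the sample Sharpe ratios of the blocks can instead lose an amount of order $1/h$.

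---

An investor turns to other markets when the history of her own is a poor guide, often because its risk and expected return keep changing. The same changes make it hard to tell which of the other markets is useful. A Sharpe ratio is a nonlinear function of the return distribution, so it appears that one needs a long stable period to evaluate it. In this article, we determine how long that period has to be.

Our starting point is Wang, Zhang and Zhang (2025), who build on the portfolio transfer of Cao et al. (2023) and the model averaging of Hu and Zhang (2023). They call a source informative when it has asymptotically the same optimal portfolio as the target, whatever its other parameters. They combine the portfolios of all markets with weights that maximize the average sample Sharpe ratio over forward validation blocks of length $h$. Their optimality theory requires $h\to\infty$ and nearly equal moments in adjacent blocks. They use one fifth of the target sample for each block and leave the choice of $h$ open.

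Existing tools do not settle the question. Recent work on validation and aggregation under drift concerns prediction risk (Baranovski 2026; Wang, Goude and Yao 2026), for which a single observation gives an unbiased score. For the realized Sharpe ratio of an adversarial sequence, Even-Dar, Kearns and Wortman (2006) showed that regret cannot vanish. Pooling the returns addresses a different objective, because conditional and unconditional efficiency differ (Hansen and Richard 1987). Short-window regressions do address conditional performance (Lewellen and Nagel 2006), but have a small-sample bias (Boguth et al. 2011).

We study the time average of the conditional Sharpe ratio over $N$ dates, with $M$ sources, and obtain three results.

(i) Blocks of length two suffice to attain the maximum Sharpe ratio whenever some fixed transfer weights attain it. The loss is of order $M\log N/N$. If the distribution also drifts inside a pair, the additional loss is the squared product of the drifts in the first and second moments. Both terms are minimax optimal.

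(ii) When no fixed weights are optimal at all dates, let $\mathcal C_h$ be the smallest multiple of the loss of the best fixed weights that a strategy can guarantee. Our main theorem is
$$
\mathcal C_1=\infty,\qquad \mathcal C_h-1\asymp\sqrt h\left(\frac{\kappa-1}{\kappa+1}\right)^{h/2}\quad(h\ge2).
$$

(iii) The shortest blocks that give an excess loss of $N^{-1/2+o(1)}$ have length of order $\log N$. At that length, the average of block Sharpe ratios can have an excess loss of order $1/\log N$.

Several ideas in the proofs come from other problems. That a few observations per distribution can identify what one cannot is familiar from Neyman and Scott (1948), multi-observation elicitation (Casalaina-Martin et al. 2017), and metalearning (Aliakbarpour et al. 2024). The closest proposal is that of Frongillo et al. (2019). They group nearby observations under a total variation condition, and suggest doing so for financial risk measures. Biases that are products of two errors appear in Wang et al. (2008) and Robins et al. (2008). Polynomial approximation paired with moment matching is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our updates adapt the online Newton step (Hazan, Agarwal and Kale 2007) and exponential weights for pairwise comparisons (Freund and Schapire 1999; Dudík et al. 2015). The new ingredient is a comparison of two portfolios whose bias and variance are both bounded by multiples of their Sharpe ratio losses.

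Section 1 sets out the model and two strategies. Section 2 gives the upper and lower bounds, Section 3 applies them, and Section 4 concludes. The proofs are in the Appendix.

## 1 Model framework

Divide the dates $1,\dots,N$ into $K$ consecutive blocks $I_1,\dots,I_K$ of length $h$, where $N=Kh\ge2$. Let $\mathcal F_{i-1}$ describe the economy before block $i$. It contains all past data and may also contain states that the investor never sees.

Before block $i$, the investor forms candidate portfolios $\widehat\phi_{0,i},\dots,\widehat\phi_{M,i}$, where $M\ge1$. Candidate $0$ uses the target data and the others use the sources. They may be constructed from past data in any way. If $r_t$ is the vector of target excess returns, the candidates earn
$$
x_t=(\widehat\phi_{0,i}^\top r_t,\dots,\widehat\phi_{M,i}^\top r_t)^\top,\qquad t\in I_i .
$$
Given $\mathcal F_{i-1}$, the vectors $x_t$, $t\in I_i$, are independent. Denote their conditional laws by $P_t$, their means by $\mu_t$, their covariance matrices by $\Sigma_t$, and their second moments by $Q_t=\Sigma_t+\mu_t\mu_t^\top$. We assume no relation between the laws in different blocks.

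The transfer weights lie in $\mathcal W=\{w\in[0,1]^{M+1}:\sum_m w_m=1\}$. Define
$$
\sigma_t(w)=\sqrt{w^\top\Sigma_tw},\qquad S_t(w)=\frac{w^\top\mu_t}{\sigma_t(w)},\qquad S_t^*=\max_{w\in\mathcal W}S_t(w),\qquad \ell_t(w)=S_t^*-S_t(w).
$$
A strategy chooses $\widehat w_i\in\mathcal W$ from the data observed before block $i$, possibly with independent randomization. Its loss, and the loss of the best fixed weights, are
$$
L(\widehat w)=\frac1N\,\mathrm E\sum_{i=1}^K\sum_{t\in I_i}\ell_t(\widehat w_i),\qquad
L^*=\inf_{w\in\mathcal W}\frac1N\,\mathrm E\sum_{t=1}^N\ell_t(w).
$$
Minimizing $L$ amounts to maximizing the average conditional Sharpe ratio, which is the population counterpart of the criterion of Wang, Zhang and Zhang (2025). We call the case $L^*=0$ *informative*. It includes the case in which one source supplies the optimal portfolio at every date.

### 1.1 A motivation example

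There are two obvious ways to validate the weights. The first is to maximize the Sharpe ratio of the pooled validation returns.

**Example 1.** Let $\xi\sim N(0,1)$ be independent of $f$. Half of the time, $f\sim N(1,1)$ and $y=f+\xi$. Otherwise, $f\sim N(1,9)$ and $y=-f+\xi$. The target candidate earns $f$ and the source earns $f+y/2$. In either regime, a combination is a positive multiple of $f$ plus independent noise, so the target candidate is the unique optimum at every date. Under the pooled distribution, however, $f+uy$ has mean $1$ and variance $5-8u+7u^2$, which decreases on $[0,1/2]$. Pooling puts all the weight on the source.

The second way is to score each block separately. Let $\bar x_j$ and $\widehat\Sigma_j$ be the sample mean and sample covariance matrix of block $j$. Applied before each block, the criterion of Wang, Zhang and Zhang (2025) gives
$$
\widehat w_i\in\arg\max_{w\in\mathcal W}\sum_{j<i}\frac{w^\top\bar x_j}{\sqrt{w^\top\widehat\Sigma_jw}}.\tag{1}
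$$

**Proposition 1.** *The following hold for markets with $M=1$ that satisfy Assumptions 1–4 below with absolute constants.*

*(i) For each $h\ge4$ and $\delta\in(0,1)$, there is an i.i.d. market in which the target candidate is optimal with Sharpe ratio $1/2$, but the Sharpe ratio of rule (1) is eventually below $\delta$ almost surely.*

*(ii) If $h\to\infty$, $h\le N^{1/4}$ and $K$ is even, there are markets with normal and uniform returns in which rule (1) has $L(\widehat w)-L^*\ge(1-o(1))/(10h)$.*

Thus rule (1) does need long blocks. The proof is in Appendix F.

### 1.2 Transfer learning by paired validation

For two return vectors $x$ and $y$, define the pair score
$$
g(w;x,y)=\tfrac12\,(w^\top y-w^\top x)\,\{(w^\top y)\,x-(w^\top x)\,y\}.\tag{2}
$$
To interpret it, regress the return of a portfolio $b$ on that of $w$, using only these two dates. Then $b^\top g$ is the fitted intercept multiplied by the sample variance of the return of $w$. The multiplication removes the random denominator of the intercept. If $x$ and $y$ are i.i.d., the mean of $g$ is exactly $\sigma(w)^3\nabla S(w)$, a positive multiple of the gradient of the Sharpe ratio.

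**Algorithm 1 (paired validation).** Take $h=2$ and a step size $\eta>0$.

- **Step 1.** Choose any $\widehat w_1\in\mathcal W$, and let $H_0$ be the identity matrix.
- **Step 2.** Hold $\widehat w_i$ during pair $i$, and compute $g_i=g(\widehat w_i;x_{2i-1},x_{2i})$.
- **Step 3.** With $\|u\|_H^2=u^\top Hu$, set
$$
H_i=H_{i-1}+\eta^2g_ig_i^\top,\qquad \widehat w_{i+1}=\arg\min_{w\in\mathcal W}\big\|w-\widehat w_i-\eta H_i^{-1}g_i\big\|_{H_i}.
$$

The algorithm is deterministic and solves one convex quadratic program per pair.

### 1.3 Transfer learning by tournament validation

The factor $\sigma^3$ gives too much weight to volatile periods. With longer blocks we can cancel it almost exactly. Suppose that volatility lies in $[1,\kappa]$, and put
$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad v(\theta)=\frac{\kappa^2+1}2-\frac{\kappa^2-1}2\cos\theta,\qquad \gamma_j=\frac1\pi\int_0^\pi v(\theta)^{-3/2}\cos(j\theta)\,d\theta .
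$$
Let $T_j$ be the Chebyshev polynomials. Our approximation to $v^{-3/2}$ and its relative error are
$$
q_k(v)=\gamma_0+2\sum_{j=1}^k\gamma_jT_j\!\left(\frac{\kappa^2+1-2v}{\kappa^2-1}\right)=\sum_{l=0}^kq_{k,l}v^l,\qquad
\varepsilon_k=\max_{1\le v\le\kappa^2}|v^{3/2}q_k(v)-1| .
$$

Label the returns in one block as $x_1,\dots,x_h$. Let $n=\lfloor h/2\rfloor-1$ and $1\le k\le n$. The first pair supplies the score (2). Each further pair supplies a variance estimate $v_j(w)=\frac12(w^\top x_{2j+1}-w^\top x_{2j+2})^2$, $j=1,\dots,n$. With $e_l$ the elementary symmetric polynomial of degree $l$, define
$$
\widehat q(w)=\sum_{l=0}^kq_{k,l}\binom nl^{-1}e_l\big(v_1(w),\dots,v_n(w)\big).
$$
We compare two weight vectors by integrating along the segment $w_s=a+s(b-a)$:
$$
\psi(b,a)=\int_0^1(b-a)^\top g(w_s;x_1,x_2)\,\widehat q(w_s)\,ds.\tag{3}
$$
This estimates $S(b)-S(a)$, and $\psi(b,a)=-\psi(a,b)$.

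**Algorithm 2 (tournament validation).** Take a degree $k$ and a step size $\eta>0$.

- **Step 1.** Let $p_1$ be uniform on the grid $\mathcal W_N=\{w\in\mathcal W:Nw\in\mathbb Z^{M+1}\}$.
- **Step 2.** Draw $\widehat w_i$ from $p_i$ and hold it during block $i$.
- **Step 3.** Compute $\psi_i$ from block $i$ by (3), and let $\widetilde\psi_i$ be $\eta\psi_i$ clipped to $[-1,1]$.
- **Step 4.** Set $z_i(b)=\sum_ap_i(a)\widetilde\psi_i(b,a)$ and $p_{i+1}(b)\propto p_i(b)e^{z_i(b)}$.

For fixed $M$, the number of operations is polynomial in $N$.

## 2 Finite-sample and asymptotic properties

Fix $\kappa>1$ and $B\ge1$. The first three assumptions hold almost surely at every date.

**Assumption 1.** $1\le\sigma_t(w)\le\kappa$ for all $w\in\mathcal W$.

The value $1$ is a choice of units. The assumption bounds the range of volatility and says nothing about how fast it moves.

**Assumption 2.** The entries of $\mu_t$ are nonnegative, and $B^{-1}\le S_t^*\le B$.

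A source may therefore be worthless, but its conditional risk premium is not negative.

**Assumption 3.** $\mathrm E_{P_t}(u^\top x)^4\le B(u^\top Q_tu)^2$ for all $u\in\mathbb R^{M+1}$.

This kurtosis bound allows skewness, atoms and singular covariance matrices.

**Assumption 4.** The law $P_t$ is constant within each block.

Under Assumption 4, $h$ is the only measure of stability in the model. We use it to define the optimal block length. The guarantees for the two algorithms, Theorems 1 and 3, do not require it.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\kappa,B)$, and $\asymp$ denotes equality up to such constants. For the lower bounds, $B$ is taken larger than a constant depending only on $\kappa$.

We first measure the drift inside a pair. Let $d_i^\mu,d_i^Q\in[0,\infty]$ be the smallest numbers such that, for all $u$,
$$
|u^\top(\mu_{2i}-\mu_{2i-1})|\le d_i^\mu\sqrt{u^\top Q_{2i-1}u},\qquad |u^\top(Q_{2i}-Q_{2i-1})u|\le d_i^Q\,u^\top Q_{2i-1}u .
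$$
Set $\delta_i=d_i^\mu d_i^Q$ if both are at most one, and $\delta_i=1$ otherwise. Let $\Delta=K^{-1}\sum_i\mathrm E\,\delta_i^2$.

**Theorem 1.** *Let Assumptions 1–3 hold. There is $c_0=c_0(\kappa,B)>0$ such that, for every $\varepsilon\in(0,1]$, Algorithm 1 with $\eta=c_0\varepsilon$ satisfies*
$$
L(\widehat w)\le(\kappa^3+\varepsilon)L^*+\frac C\varepsilon\left(\frac{M\log N}N+\Delta\right).
$$

In an informative market, the strategy approaches the maximum Sharpe ratio even if the distribution is replaced every second day. No conditional mean or variance can be estimated consistently in that setting. Appendix B contains the proof. The next result shows that neither remainder term can be improved.

**Theorem 2.** *Let $h=2$, $M\le N^{1/3}$ and $d_1,d_2\in[0,1]$. Over the informative markets that satisfy Assumptions 1–3 and have $d_i^\mu\le d_1$ and $d_i^Q\le d_2$ for all $i$,*
$$
\inf_{\widehat w}\ \sup\ L(\widehat w)\asymp\frac{M\log N}N+d_1^2d_2^2 .
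$$

The first term is already unavoidable for i.i.d. normal returns. Arbitrary changes between pairs thus cost only a constant factor. The proof is in Appendix C.

For longer blocks, let $J$ be the expected number of blocks on which $P_t$ is not constant.

**Theorem 3.** *Let Assumptions 1–3 hold. Then $\varepsilon_k\le C\sqrt k\,\rho^k$, and there are constants $A,D_0\ge1$, depending only on $(\kappa,B)$, with the following property. Put $D=D_0$ if $n\ge Ak$, and $D=D_0^{k+1}$ otherwise. If $\varepsilon>0$ and $\varepsilon_k+\varepsilon\le1/2$, Algorithm 2 with $\eta=\varepsilon/(3D)$ satisfies*
$$
L(\widehat w)\le\{1+4(\varepsilon_k+\varepsilon)\}L^*+\frac{CDh\,(M\log N+J)}{\varepsilon N}.
$$

The leading constant approaches one exponentially fast in the degree, although the volatility of a block can be estimated only to order $h^{-1/2}$. Appendix D gives the proof.

To see whether any strategy does better, fix $M$ and $h$ and consider all markets that satisfy Assumptions 1–4. Let $\mathcal C_h$ be the infimum of the numbers $a$ for which some sequence of strategies satisfies
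$$
\limsup_{K\to\infty}\ \sup\ \{L(\widehat w)-aL^*\}\le0,
$$
with $\mathcal C_h=\infty$ if there is no such number.

**Theorem 4.** *We have $\mathcal C_1=\infty$ and, for every $h\ge2$,*
$$
c\sqrt h\,\rho^{h/2}\le\mathcal C_h-1\le C\sqrt h\,\rho^{h/2}.
$$

The lower bound is a failure of identification. We construct two markets whose data have exactly the same distribution but whose best sources differ. No number of blocks can distinguish them.

Finally, let $\mathcal R_h(K)=\inf_{\widehat w}\sup\{L(\widehat w)-L^*\}$ be the minimax excess loss over the same markets.

**Theorem 5.** *(i) For all $h$ and $K$,*
$$
\mathcal R_h(K)\ge c\left(h^{-1/2}\rho^{h/2}+\sqrt{h/N}\right).
$$
*(ii) If $h\ge C\log N$, then $\mathcal R_h(K)\le C\sqrt{hM\log N/N}$.*

*(iii) For fixed $M$, as $\varepsilon\to0$, the smallest $h$ with $\limsup_K\mathcal R_h(K)\le\varepsilon$ is*
$$
(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}.
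$$

For fixed $M$, part (i) shows that an excess loss of $N^{-1/2+o(1)}$ requires
$$
(1-o(1))\frac{\log N}{\log(1/\rho)}\le h\le N^{o(1)}.
$$
Part (ii) attains this loss with $h$ of order $\log N$. Theorems 4 and 5 are proved in Appendix E.

## 3 Applications

### 3.1 Rough drift and structural breaks

Suppose that the first and second moments move at every date, with $d_i^\mu\le N^{-\alpha}$ and $d_i^Q\le N^{-\beta}$. These are the increments of Hölder paths with exponents $\alpha$ and $\beta$ in rescaled time. By Theorem 2, the minimax loss in informative markets is of order
$$
\frac{M\log N}N+N^{-2(\alpha+\beta)}.
$$
For fixed $M$, the stationary rate is retained exactly when $\alpha+\beta\ge1/2$. Algorithm 1 does not need to know either exponent.

Suppose instead that $P_t$ changes at no more than $J$ unknown dates. Then $\Delta\le2J/N$, and Algorithm 1 loses at most $C(M\log N+J)/N$ in informative markets. It is consistent for any $J=o(N)$, without locating a break.

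The benchmark can also be strengthened. Let $SR_t\ge S_t^*$ be the maximum Sharpe ratio over all admissible portfolios of target assets. Adding the expected average of $SR_t-S_t^*$ to both sides shows that Theorems 1 and 3 remain true with $SR_t$ in place of $S_t^*$. Hence, if any fixed combination of the estimated portfolios is asymptotically optimal on average, so is Algorithm 1, provided that its remainder tends to zero.

### 3.2 A new market with no history

The blocks can also be different markets. Suppose that $K$ source markets and one target market have $d$ corresponding assets each. Their return laws are drawn independently from one population and satisfy Assumptions 1–3. We observe $h$ independent returns from each source and none from the target.

Take the $d$ assets as the candidates, run either algorithm through the sources, and invest in $\widehat w_i$ for a uniformly drawn $i$. Since $\widehat w_i$ is independent of the law of source $i$, its expected loss in the target equals $L(\widehat w)$.

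If the markets share an optimal portfolio and nothing else, two returns from each give a target loss of at most $Cd\log(2K)/K$. With one return from each, consistency is impossible. If their optimal portfolios differ, Theorem 5(iii) gives the number of returns per source needed to come within $\varepsilon$ of the best common portfolio. These two lower bounds apply here because their proofs draw the laws independently across blocks and make the entire data uninformative.

## 4 Conclusion

Validating a Sharpe ratio requires much less stability than estimating one. Two observations per regime are necessary and sufficient to learn transfer weights that are always optimal. Otherwise, the cost of short regimes decays exponentially in their length, at a rate determined by the range of volatility.

Our guarantees concern the time average of the conditional Sharpe ratio, since arbitrary changes rule out a guarantee at a specified future date. The algorithms use the bounds $\kappa$ and $B$, and we have not tested them on market data. Returns may affect the distribution of all later blocks, but they must be conditionally independent within a block. It remains open to allow feedback within blocks, and to attain Theorem 3 in time polynomial in $M$.

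## Appendix

### A Preliminary lemmas

For a single law we drop the index $t$. Let $\operatorname{cor}(a,b)$ be the correlation of $a^\top x$ and $b^\top x$, and define
$$
V(w;\mu,Q)=(w^\top Qw)\mu-(w^\top\mu)Qw,\qquad G(a,b)=(a^\top Qa)(b^\top Qb)-(a^\top Qb)^2 .
$$
The map $V$ is bilinear in $(\mu,Q)$, and $w^\top V=0$. At the moments of the law,
$$
V(w)=\sigma(w)^2\mu-(w^\top\mu)\Sigma w=\sigma(w)^3\nabla S(w).
$$
Assumptions 1 and 2 give $0\le\ell\le B$ and $1\le w^\top Qw\le\kappa^2(1+B^2)$ on $\mathcal W$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $w^*$ maximize $S$ on $\mathcal W$, and let $a,b\in\mathcal W$.*

*(i) $b^\top V(a)\ge\ell(a)-\kappa^3\ell(b)$, and $|S(a)-S(b)|\le2\kappa B\|a-b\|_1$.*

*(ii) $\ell(a)\ge S^*\{1-\operatorname{cor}(a,w^*)\}$, and $G(a,b)\le C\{\ell(a)+\ell(b)\}$.*

*(iii) The total variation of $S$ along the segment from $a$ to $b$ is at most $\ell(a)+\ell(b)$.*

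*Proof.* Direct calculation gives
$$
b^\top V(a)=\sigma(a)^2\sigma(b)\{S(b)-\operatorname{cor}(a,b)S(a)\}.\tag{4}
$$
Since $S(a)\ge0$, the expression in braces is at least $\ell(a)-\ell(b)$. The factor before it lies in $[1,\kappa^3]$, which proves the first claim. Taking $b$ to be a vertex in (4) bounds each partial derivative of $S$ by $2\kappa B$. This proves (i).

Optimality of $w^*$ gives $a^\top V(w^*)=(a-w^*)^\top V(w^*)\le0$. By (4), $S(a)\le\operatorname{cor}(a,w^*)S^*$, which is the first claim in (ii). Write $r=\operatorname{cor}(a,b)$. Since $2(1-r)$ is the squared $L^2$ distance between the standardized returns, the triangle inequality through $w^*$ gives $1-r\le2B\{\ell(a)+\ell(b)\}$. Also,
$$
\frac{G(a,b)}{\sigma(a)^2\sigma(b)^2}=1-r^2+\{S(a)-S(b)\}^2+2(1-r)S(a)S(b).
$$
Each term on the right is at most $C\{\ell(a)+\ell(b)\}$.

For (iii), $S$ is nonnegative and the sets $\{w:w^\top\mu\ge s\sigma(w)\}$ are convex for $s\ge0$. Along a segment, $S$ therefore rises to its maximum and then falls. Its total variation is at most $2S^*-S(a)-S(b)$. ∎

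**Lemma 2.** *Let $x$ and $y$ be independent, with moments $(\mu,Q)$ and $(\mu',Q')$ and laws satisfying Assumptions 1–3. For $w\in\mathcal W$, the score $g=g(w;x,y)$ satisfies $w^\top g=0$ and*
$$
2\,\mathrm Eg=V(w;\mu,Q)+V(w;\mu',Q')-V(w;\mu'-\mu,Q'-Q).\tag{5}
$$
*Moreover, $\mathrm E(b^\top g)^2\le C$ for $b\in\mathcal W$. If $Q'\preceq2Q$, then $\mathrm E(b^\top g)^2\le CG(b,w)$ for all $b\in\mathbb R^{M+1}$, where $G$ is computed from $Q$.*

*Proof.* Expanding (2) gives $2g=V(w;x,yy^\top)+V(w;y,xx^\top)$. Thus $w^\top g=0$ and $2\mathrm Eg=V(w;\mu,Q')+V(w;\mu',Q)$. Bilinearity gives (5).

For any $u$, the expression $u^\top g$ is a sum of four terms. Each is a product of two linear forms in one observation and one linear form in the other. Exactly one of the three forms involves $u$, and the other two involve $w$. Independence, the Cauchy–Schwarz inequality and Assumption 3 give
$$
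\mathrm E(u^\top g)^2\le C(u^\top Qu+u^\top Q'u).
$$
Taking $u=b$ proves the first bound. For the second, take
$$
u=b-\frac{b^\top Qw}{w^\top Qw}\,w,\qquad\text{so that}\qquad u^\top g=b^\top g,\quad u^\top Qu=\frac{G(b,w)}{w^\top Qw}\le G(b,w).\tag{6}
$$
This completes the proof. ∎

**Lemma 3.** *Define $\bar\gamma_j$ like $\gamma_j$, with $v^{-1/2}$ in place of $v^{-3/2}$. Then $\gamma_j\asymp(j+1)^{1/2}\rho^j$ and $\bar\gamma_j\asymp(j+1)^{-1/2}\rho^j$.*

*Proof.* We have $v(\theta)=\{(\kappa+1)/2\}^2|1-\rho e^{\mathrm i\theta}|^2$. For $p\in\{1,3\}$, write $(1-z)^{-p/2}=\sum_la_lz^l$, where $a_l\asymp(l+1)^{p/2-1}$. The $j$th Fourier coefficient of $v^{-p/2}$ is
$$
\left(\frac2{\kappa+1}\right)^p\rho^j\sum_{l\ge0}a_la_{l+j}\rho^{2l}.
$$
The term $l=0$ gives the lower bound. The inequality $a_{l+j}\le C\sqrt{l+1}\,a_j$ gives the upper bound. ∎

### B Proof of Theorem 1

Fix $b\in\mathcal W$, write $L(b)$ for its loss, and let $\eta\le1$. Projection onto $\mathcal W$ does not increase the $H_i$-distance to $b$. Since $\widehat w_i^\top g_i=0$,
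$$
\|\widehat w_{i+1}-b\|_{H_i}^2\le\|\widehat w_i-b\|_{H_{i-1}}^2+\eta^2(b^\top g_i)^2-2\eta\,b^\top g_i+\eta^2g_i^\top H_i^{-1}g_i .
$$
The last term equals $1-\det H_{i-1}/\det H_i$, which is at most $\log(\det H_i/\det H_{i-1})$. Summing gives
$$
2\sum_ib^\top g_i\le\eta\sum_i(b^\top g_i)^2+\frac{2+\log\det H_K}\eta.\tag{7}
$$
By Lemma 2, each coordinate of $g_i$ has second moment at most $C$. Concavity of the logarithm then gives
$$
\mathrm E\log\det H_K\le(M+1)\log\frac{\mathrm E\operatorname{tr}H_K}{M+1}\le CM\log N .
$$

Let $\mathrm E_i$ denote expectation given $\mathcal F_{i-1}$, and put $\Lambda_i=\sum_{t\in I_i}\{\ell_t(\widehat w_i)+\ell_t(b)\}$. We claim that
$$
2\,\mathrm E_ib^\top g_i\ge\sum_{t\in I_i}\{\ell_t(\widehat w_i)-\kappa^3\ell_t(b)\}-C\delta_i\sqrt{\Lambda_i}-C\delta_i^2,\qquad \mathrm E_i(b^\top g_i)^2\le C(\Lambda_i+\delta_i^2).\tag{8}
$$
If either drift exceeds one, then $\delta_i=1$, and (8) follows from $\mathrm E_i(b^\top g_i)^2\le C$ and $\ell_t\le B$.

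Otherwise, write $(\mu,Q)$ and $(\mu',Q')$ for the moments at the two dates. Then $Q'\preceq2Q$, so the second inequality follows from Lemmas 2 and 1(ii). For the first, take $w=\widehat w_i$ and $u$ as in (6). Since $Q'-Q$ is symmetric, the definition of $d_i^Q$ implies $|u^\top(Q'-Q)w|\le d_i^Q\sqrt{u^\top Qu\;w^\top Qw}$. Hence
$$
|b^\top V(w;\mu'-\mu,Q'-Q)|=|u^\top V(w;\mu'-\mu,Q'-Q)|\le2\delta_i\,w^\top Qw\,\sqrt{u^\top Qu}\le C\delta_i\sqrt{\Lambda_i}.
$$
Now (5) and Lemma 1(i) prove the claim.

Take expectations in (7), and use $C\delta_i\sqrt{\Lambda_i}\le\eta\Lambda_i+C^2\delta_i^2/(4\eta)$. For a constant $C_1\ge1$,
$$
L(\widehat w)-\kappa^3L(b)\le C_1\eta\{L(\widehat w)+L(b)\}+\frac{C_1}\eta\left(\frac{M\log N}N+\Delta\right).
$$
Choose $\eta=\varepsilon/(4\kappa^3C_1)$. Then $(\kappa^3+C_1\eta)/(1-C_1\eta)\le\kappa^3+\varepsilon$. Rearranging and taking the infimum over $b$ completes the proof. ∎

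### C Proof of Theorem 2

Theorem 1 gives the upper bound. In all our lower bounds, the candidates are individual assets and their past returns are the only data. A construction with two candidates extends to any $M$ by duplicating one of them. Random regimes are drawn in advance and included in $\mathcal F_0$.

*The estimation term.* Let the returns be i.i.d. $N(\Sigma u,\Sigma)$, where $\Sigma=\mathbf 1\mathbf 1^\top+(\kappa^2-1)I$ and $u\in\mathcal W$ is unknown. The assumptions hold, there is no drift, and $u$ is optimal with $S^*=\sigma(u)\ge1$. By Lemma 1(ii),
$$
\ell(w)\ge\frac{1-\operatorname{cor}(w,u)^2}2=\frac{\min_{s\in\mathbb R}\{(1-s)^2+(\kappa^2-1)\|u-sw\|_2^2\}}{2\sigma(u)^2}\ge c\|u-w\|_2^2 .
$$
The last step uses $\|u-w\|_2\le\|u-sw\|_2+|1-s|$.

Form $\lfloor(M+1)/2\rfloor$ disjoint pairs of coordinates. Starting from equal weights, add $\theta_j$ to one coordinate of pair $j$ and subtract it from the other. Give the $\theta_j$ independent densities $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, where $a=1/(M+1)$. Each prior has Fisher information $\pi^2(M+1)^2$, and each return carries information $2(\kappa^2-1)$ about $\theta_j$.

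The van Trees inequality (Gill and Levit 1995) states that, in a regular model with a prior density vanishing at its endpoints, the Bayes squared error is at least the reciprocal of the sum of the expected sample information and the prior information. Apply it to each $\theta_j$ given the others. The Bayes loss at date $t$ is then at least $cM/(t+M^2)$. Averaging over $t\le N$ gives at least $cM\log N/N$, because $M\le N^{1/3}$.

*The drift term.* Let $v_0=(1+\kappa^2)/2$, and let $\lambda>0$ be a small constant depending on $\kappa$. Under $P_\pm$, let $f$ be normal with mean $m_\pm$ and second moment $s_\pm$, where
$$
(m_\pm,s_\pm)=\begin{cases}(1\pm\lambda d_1,\ 1+v_0),&d_1\ge d_2,\\ (1,\ 1+v_0\pm\lambda d_2),&d_1<d_2.\end{cases}
$$
Put $y=\pm\beta f+\xi$, where $\beta=\lambda\min(d_1,d_2)$ and $\xi$ is an independent standard normal. The two candidates earn $f-\lambda y$ and $f+\lambda y$, so a combination earns $f+uy$ with $|u|\le\lambda$. Let $\bar P=(P_++P_-)/2$.

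Under all three laws, $(f,y)$ has mean $(1,0)+O(\lambda)$, covariance matrix $\operatorname{diag}(v_0,1)+O(\lambda)$, and bounded fourth moments. The means under $P_+$ and $P_-$ differ by $O(\lambda d_1)$, and their second moments differ by $O(\lambda d_2)$. The drift measures are invariant under a change of basis. For small $\lambda$, Assumptions 1–3 therefore hold, and a switch between $P_+$ and $P_-$ respects the drift bounds.

If $u^*$ is optimal under one of these laws, Lemma 1(ii) gives
$$
\ell(u)\ge\frac{S^*\det\operatorname{Cov}(f,y)}{2\kappa^4}(u-u^*)^2\ge c(u-u^*)^2 .
$$
Under $P_\pm$, the return is $(1\pm u\beta)f+u\xi$, so $u^*=0$. Under $\bar P$,
$$
\sigma(0)^3S'(0)=\mathrm Ey\,\mathrm Ef^2-\mathrm E(fy)\,\mathrm Ef=\frac\beta2(m_+s_--m_-s_+),
$$
whose absolute value is at least $\lambda^2d_1d_2$. The derivative $S''$ is bounded on $[-\lambda,\lambda]$. The optimum $\bar u$ under $\bar P$ is an endpoint or a stationary point, so $|\bar u|\ge cd_1d_2$.

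Consider two markets. In the first, $P_t=\bar P$ at all dates. In the second, $P_t$ is $P_+$ or $P_-$ according to independent fair signs. Both are informative, and in both the observed returns are i.i.d. from $\bar P$. Any strategy therefore has the same distribution of actions in the two markets. Since $u^2+(u-\bar u)^2\ge\bar u^2/2$, its loss in one of them is at least $cd_1^2d_2^2$. ∎

### D Proof of Theorem 3

Lemma 3 gives $\varepsilon_k\le2\kappa^3\sum_{j>k}\gamma_j\le C\sqrt k\rho^k$. In the first two steps, we condition on the past and consider a block with a constant law.

*Step 1: the polynomial estimate.* Fix $w$ and let $v=\sigma(w)^2$. The variables $v_j(w)$ are i.i.d. with mean $v$ and variance $\tau^2\le C$. A symmetric polynomial that is affine in each variable is determined by its values on the diagonal. Thus
$$
\widehat q(w)=\sum_{l=0}^k\frac{q_k^{(l)}(v)}{l!}\binom nl^{-1}e_l(v_1-v,\dots,v_n-v).
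$$
The summands are orthogonal in $L^2$, so
$$
\mathrm E\widehat q=q_k(v),\qquad \mathrm E\widehat q^{\,2}=\sum_{l=0}^k\left(\frac{q_k^{(l)}(v)}{l!}\right)^2\binom nl^{-1}\tau^{2l}.
$$

The identity $T_j((z+z^{-1})/2)=(z^j+z^{-j})/2$ shows that $|T_j|\le\rho^{-j/2}$ on and inside the ellipse traced by $|z|=\rho^{-1/2}$. By Lemma 3, the polynomials $q_k$ are therefore bounded, uniformly in $k$, on a complex $r$-neighborhood of $[1,\kappa^2]$, where $r=r(\kappa)>0$. Cauchy's estimate gives $|q_k^{(l)}(v)|/l!\le Cr^{-l}$. Since $\binom nl\ge(n/k)^l$ for $l\le k$,
$$
\mathrm E\widehat q^{\,2}\le C\sum_{l=0}^k\left(\frac{\tau^2k}{r^2n}\right)^l .
$$
This is bounded by a constant when $n\ge Ak$ for a large enough $A$, and by $C^{k+1}$ in all cases.

*Step 2: the comparison.* The score is independent of $\widehat q$ and has mean $\sigma^3\nabla S$. Hence
$$
\mathrm E\psi(b,a)=\int_0^1\sigma(w_s)^3q_k\big(\sigma(w_s)^2\big)\,\frac{d}{ds}S(w_s)\,ds .
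$$
Lemma 1(iii) gives
$$
|\mathrm E\psi(b,a)-\{\ell(a)-\ell(b)\}|\le\varepsilon_k\{\ell(a)+\ell(b)\}.\tag{9}
$$
Next, $G(b-a,w_s)=G(a,b)$, because the two pairs of vectors are related by a linear map with determinant of absolute value one. Jensen's inequality, Lemmas 2 and 1(ii), and Step 1 give
$$
\mathrm E\psi(b,a)^2\le D\{\ell(a)+\ell(b)\}\tag{10}
$$
for a large enough $D_0$.

*Step 3: the update.* Clipping preserves antisymmetry, so $\sum_ap_i(a)z_i(a)=0$. Fix $b\in\mathcal W_N$ and set $Z_i=z_i(b)-\sum_ap_i(a)z_i(a)^2$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\log\{p_{i+1}(b)/p_i(b)\}\ge Z_i$. Therefore
$$
\sum_iZ_i\le\log|\mathcal W_N|\le M\log(N+1).\tag{11}
$$

Let $\bar\ell_i$ be the average of $\ell_t$ over block $i$, and let $\bar\ell_i(p_i)=\sum_ap_i(a)\bar\ell_i(a)$. We have $|\widetilde\psi_i-\eta\psi_i|\le\eta^2\psi_i^2$ and $\widetilde\psi_i^2\le\eta^2\psi_i^2$. On a block with a constant law, (9) and (10) give
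$$
\mathrm E_iZ_i\ge\eta\{(1-\varepsilon_k-3\eta D)\bar\ell_i(p_i)-(1+\varepsilon_k+\eta D)\bar\ell_i(b)\}.
$$
On any other block, this holds after subtracting $B+2$ from the right side, because $Z_i\ge-2$ and $\eta\le1$. Taking expectations in (11), with $\eta=\varepsilon/(3D)$, yields
$$
(1-\varepsilon_k-\varepsilon)L(\widehat w)\le(1+\varepsilon_k+\varepsilon)L(b)+\frac{M\log(N+1)+(B+2)J}{\eta K}.
$$

Every point of $\mathcal W$ is within $\ell_1$-distance $(M+1)/N$ of the grid. By Lemma 1(i), some $b\in\mathcal W_N$ has $L(b)\le L^*+CM/N$. The inequality $(1+x)/(1-x)\le1+4x$ on $[0,1/2]$ completes the proof. ∎

### E Proofs of Theorems 4 and 5

*Upper bounds.* When $h$ is large enough that $\varepsilon_n<1/2$, apply Theorem 3 with $k=n$ and $J=0$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives
$$
\mathcal C_h\le1+4\varepsilon_n\le1+C\sqrt h\rho^{h/2}.
$$
For the finitely many remaining $h\ge2$, run Algorithm 1 on the first two returns of each block. This gives $\mathcal C_h\le\kappa^3$, and hence the same bound with a larger $C$.

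For Theorem 5(ii), take $k=\lceil\log N/\log(1/\rho)\rceil$ and $\varepsilon=\sqrt{hM\log N/N}$. The condition on $h$ ensures $n\ge Ak$, and we have $\varepsilon_k\le C\varepsilon$. If $\varepsilon_k+\varepsilon\le1/2$, the claim follows from Theorem 3 and $L^*\le B$. Otherwise, it follows from $L(\widehat w)\le B$.

*One observation per block.* For $h=1$, the two markets in the drift construction of Appendix C satisfy Assumption 4. Take $d_1=d_2=1$. Both markets have $L^*=0$, and every strategy loses a positive constant in one of them. Hence $\mathcal C_1=\infty$.

*Lower bound in Theorem 4.* Let $m=\lfloor h/2\rfloor+1$ and fix $\kappa'\in(1,\kappa)$. In this part, $v$ and $\gamma_j$ are computed with $\kappa'$ in place of $\kappa$. Set
$$
\tau=\sqrt{1-\kappa'^{-2}},\qquad \beta=\tfrac12\big(1-\sqrt{1-\kappa^{-2}}\big).
$$
For $\theta\in[0,\pi]$, give $(z,y)\in\{-1,1\}^2$ the law
$$
P_\theta(z,y)=\tfrac14(1+\tau z\cos\theta+\beta zy).
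$$
Every atom has mass at least $\beta/4$, so Assumption 3 holds with constant $4/\beta$ for any returns that are functions of $(z,y)$. For $f=\kappa'(2+z)$,
$$
\mathrm Ef=\kappa'(2+\tau\cos\theta),\quad \operatorname{Var}f=v(2\theta),\quad \mathrm Ey=0,\quad \operatorname{Cov}(f,y)=\kappa'\beta .
$$

One candidate earns $f$, and the other earns $f+\lambda y$ for a small $\lambda>0$. Assumptions 1 and 2 then hold. The second candidate adds variance without changing the mean, so we call it inferior. Putting weight $s$ on it loses
$$
s\lambda\kappa'^2\beta\,(2+\tau\cos\theta)\,v(2\theta)^{-3/2}+O(\lambda^2),\tag{12}
$$
uniformly in $s$ and $\theta$.

Let $\nu_\pm$ have densities $(1\pm\cos2m\theta)/\pi$ on $[0,\pi]$. The probability of any sequence of $h$ outcomes is a polynomial of degree at most $h<2m$ in $\cos\theta$. It is therefore orthogonal to $\cos2m\theta$, and
$$
\int P_\theta^{\otimes h}\,d\nu_+=\int P_\theta^{\otimes h}\,d\nu_- .\tag{13}
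$$
On the other hand, the mean of (12) under $\nu_\pm$ is $s\Lambda(\gamma_0\pm\gamma_m)+O(\lambda^2)$, where $\Lambda=2\lambda\kappa'^2\beta$. The term containing $\tau\cos\theta$ vanishes by the symmetry $\theta\mapsto\pi-\theta$.

Define two markets with independent blocks. In each block, a fair coin decides which candidate is inferior. In market $\pm$, the parameter $\theta$ is drawn from $\nu_\pm$ if candidate $1$ is inferior, and from $\nu_\mp$ otherwise. By (13), the data have the same law in both markets. The expected loss from weight $s$ on candidate $1$ is
$$
\frac\Lambda2\{\gamma_0\pm(2s-1)\gamma_m\}+O(\lambda^2).\tag{14}
$$
Each action is independent of the current block. Thus every strategy has average loss $\Lambda\gamma_0/2+O(\lambda^2)$ over the two markets, while $L^*=\Lambda(\gamma_0-\gamma_m)/2+O(\lambda^2)$ in each. Letting $\lambda\to0$ gives
$$
\mathcal C_h\ge\frac{\gamma_0}{\gamma_0-\gamma_m}\ge1+\frac{\gamma_m}{\gamma_0}.
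$$
The coefficients are continuous in $\kappa'$. Let $\kappa'\to\kappa$ and apply Lemma 3 to complete the proof of Theorem 4.

*Theorem 5(i).* Repeat the construction with $\kappa'=\kappa$, and let the inferior candidate earn $f-1$. The assumptions still hold, and (12) becomes exactly $s\,v(2\theta)^{-1/2}$. Thus (14) holds without a remainder, with $\Lambda=1$ and $\bar\gamma_j$ in place of $\gamma_j$. It follows that
$$
\mathcal R_h(K)\ge\bar\gamma_m/2\ge ch^{-1/2}\rho^{h/2}.
$$

For the other term, keep these candidates and fix $\theta=\pi/2$. In market $\pm$, let candidate $1$ be inferior with probability $1/2\pm\delta$, where $\delta=1/(4\sqrt K)$. The excess losses of weight $s$ are $2\delta s/\kappa$ and $2\delta(1-s)/\kappa$. The Kullback–Leibler divergence between the two data laws is at most that between the coin sequences, which is at most $16K\delta^2=1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. The two excess losses of any strategy therefore sum to at least $2\delta(1-2^{-1/2})/\kappa\ge c\sqrt{h/N}$.

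*Theorem 5(iii).* Part (i), Theorem 4 and $L^*\le B$ give, for $h\ge2$,
$$
ch^{-1/2}\rho^{h/2}\le\limsup_{K\to\infty}\mathcal R_h(K)\le C\sqrt h\rho^{h/2}.
$$
The lower bound also holds for $h=1$. Taking logarithms proves the claim. ∎

### F Proof of Proposition 1

Write $X_0,X_1$ for the returns of the two candidates, $s$ for the weight on the source, and $T(s)$ for the sample Sharpe ratio of a block.

(i) Let $X_0\sim N(1,4)$. Independently, let $X_1$ be an equal mixture of $N(-2,1)$ and the uniform law on $[2-\varepsilon,2+\varepsilon]$, where $\varepsilon\le1$. Then $\mathrm EX_1=0$, and $s=0$ is optimal with Sharpe ratio $1/2$. The assumptions hold with $\kappa=3$ and an absolute $B$.

Let $4\chi^2$ be the residual sum of squares from regressing $X_0$ on a constant and $X_1$ within the block. Then $\chi^2$ is chi-squared with $h-2$ degrees of freedom and is independent of both sample means. Moreover,
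$$
\sup_{s\le1-\delta}T(s)\le\frac{\sqrt{h-1}\,(|\bar X_0|+|\bar X_1|)}{2\delta\chi}.
$$
For $h\ge4$, the expectation of the right side is bounded uniformly in $\varepsilon$.

With probability $2^{-h}$, all values of $X_1$ come from the uniform component, and then $T(1)\ge1/(2\varepsilon)$. Whenever at least one value is positive, $T(1)\ge-\sqrt{h-1}$. If all come from the normal component, $T(1)$ is integrable and its law does not depend on $\varepsilon$. Hence $\mathrm ET(1)\to\infty$ as $\varepsilon\to0$. For small enough $\varepsilon$, the strong law shows that rule (1) eventually selects $s>1-\delta$. Such a portfolio has Sharpe ratio below $\delta$.

(ii) Let $X_0=2+z$, where $z$ has mean zero and variance one. In odd blocks, $z$ is normal and $X_1=X_0+1$. In even blocks, $z$ is uniform and $X_1=X_0-1-1/(5h)$. All portfolios have unit variance and the assumptions hold. The best fixed weight is $s=0$, and $s=1$ has excess loss $1/(10h)$.

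The block score is affine in $s$, with slope $(X_1-X_0)/\widehat\sigma$, where $\widehat\sigma^2$ is the sample variance of $z$. We have $\mathrm E|\widehat\sigma^2-1|^6=O(h^{-3})$ and $\mathrm E\widehat\sigma^{-4}=O(1)$. To see the latter, bound $\widehat\sigma^2$ below by a constant times the average sample variance of disjoint groups of six observations. Because $z$ has a bounded density, each group variance is below $u$ with probability $O(u^{5/2})$. Jensen's inequality then applies.

The second-order Taylor expansion of $v^{-1/2}$ at $1$ has remainder at most $C|v-1|^3(1+v^{-1/2})$. Together with the Cauchy–Schwarz inequality, the moment bounds give
$$
\mathrm E\widehat\sigma^{-1}=1+\frac{3(\mathrm Ez^4-1)}{8h}+O(h^{-3/2}),\qquad \operatorname{Var}(\widehat\sigma^{-1})=O(h^{-1}).
$$
The two values of $\mathrm Ez^4$ are $3$ and $9/5$. An odd and an even block therefore contribute a total slope with mean $(1+o(1))/(4h)$ and variance $O(1/h)$.

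After $j$ such pairs, Chebyshev's inequality shows that the slope is nonpositive with probability $O(h/j)$. A further odd block only increases it. Rule (1) thus selects $s=1$ in all but $O(h\log K)$ blocks in expectation, and its excess loss is at least
$$
\frac1{10h}-O\!\left(\frac{h\log K}K\right).
$$
The second term is $o(1/h)$ when $h\le N^{1/4}$. ∎
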